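\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\sloppy

\title{\Large\bf Stabilizer Sampling, Tableaux, and Matrix Multiplication:\\
Reductions for Streaming and Algebraic Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum computer draws one outcome of an $n$-qubit, $s$-gate stabilizer circuit in $O(s+n)$ steps, while tableau simulation takes $O(ns+n^\omega)$. We show that two classes of classical samplers cannot avoid the underlying linear algebra, even when any outcome of nonzero probability is accepted. A \emph{streaming} sampler reads the gates in order, spends at most $\poly(n)$ time on any one gate or on the final measurement, and errs with probability at most $n^{-3}$. Every such sampler yields an algorithm for the whole tableau with the same amortized exponent per gate. An \emph{algebraic} sampler sees the entire circuit, but uses only field operations and zero tests and must work over all finite fields of characteristic two. If $\omega>2$, its exponent is at least $\omega$ on graph-state circuits and at least $\omega/2$ on planar ones, matching the known simulation exponents. Assume now that exact-weight paths with target $T$ in $t$-edge acyclic graphs cannot be detected in time $T^{1-\epsilon}\poly(t)$. Then the factor $n$ per gate cannot be lowered to $n^{1-\epsilon}$ by streaming samplers, nor by algebraic samplers when $s=n^\sigma$ with $\sigma\ge2$, and algebraic samplers have exponent at least $3/2$ on graphs of degree three. The case of unrestricted offline samplers remains open.
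\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a long circuit of $\mathsf{CNOT}$ gates computes a $w\times w$ matrix $M$, and we own a simulator that follows a stabilizer circuit gate by gate and then names one possible outcome. Here is a way to make it reveal $M$. Work over a field $F$ of characteristic two and size about $w^5$, and let $\chi(a)=(-1)^{\Tr a}$.
\begin{enumerate}
\item Feed the simulator a circuit preparing $\sum_{x,y\in F^w}\chi(x^\top My)\ket{x,y}$, and save its memory.
\item Pick random $u,v\in F^w$. Have it apply a Fourier transform along the direction $(u,v)$ and measure. Whatever outcome $(z,x_0,y_0)$ it names must satisfy
\begin{equation}\label{eq:test}
u^\top Mv+(u^\top My_0+x_0^\top Mv)^2=z^2 .
\end{equation}
\item Restore the memory and repeat step 2, for $O(w^2\log w)$ trials in all.
\item Compute $Mv$ and $M^\top u$ directly for one more random pair. Solve all the equations, which are linear over $\F_2$, for $M$.
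\end{enumerate}
The simulator chooses $x_0$ and $y_0$ after seeing $u$ and $v$, so it may try to make (\ref{eq:test}) uninformative. We will see that the square prevents this. The long circuit is traversed only a constant number of times.

A simulator that holds the whole circuit has no intermediate memory to restore. If it is algebraic, however, we can differentiate it:
\begin{enumerate}
\item Choose matrices $X,Y,R$ at random subject to $S=X+YMR$ being symmetric. One outcome of a suitable stabilizer circuit gives the diagonal of $S$.
\item Record the field operations that the simulator performs, and take a gradient in $Y$. This gives up to $w^2$ equations for $M$ at the price of a few simulations and matrix products.
\item After $O(\log w)$ repetitions the equations determine $M$ locally. Newton iteration turns them into a program for $M$ as a function of the gate weights.
\end{enumerate}

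These procedures lead to our main theorem. The two kinds of sampler are defined in Section~\ref{sec:circuits}. Throughout, $\omega$ is the exponent of matrix multiplication in characteristic two, and $\tilde O$ hides logarithmic factors.

\begin{theorem}[main]\label{thm:main}
\begin{itemize}
\item[(a)] If a streaming sampler handles $n$-qubit, $s$-gate stabilizer circuits in time $O(sn^\beta)+\poly(n)$, where $\beta\ge0$, then their full tableaux can be computed in randomized time $\tilde O(sn^\beta)+\poly(n)$.
\item[(b)] If an algebraic sampler has cost $O(N^\alpha)$, $\alpha\ge2$, on graph-state circuits with $N$ vertices, then $\omega\le\alpha$. If one has cost $O(N^\alpha)$, $\alpha\ge1$, on planar graphs of maximum degree three, then $\omega\le2\alpha$.
\end{itemize}
\end{theorem}

No hardness assumption enters Theorem~\ref{thm:main}. To get bounds that would survive even $\omega=2$, we use the \textsc{Exact Path} problem. Its input is a directed acyclic graph with $t$ edges, nonnegative integer edge weights, a source, a sink, and a target $T$. It asks whether some source-to-sink path has weight exactly $T$. Dynamic programming solves it in $O(tT)$ steps.

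\begin{definition}
The \emph{Exact Path Hypothesis} says that for no $\epsilon>0$ does \textsc{Exact Path} have a bounded-error algorithm running in time $T^{1-\epsilon}\poly(t,\log T)$.
\end{definition}

\noindent
Its failure would lower the exponent of $T$ in Bellman's bound \cite{Bel57} for \textsc{Subset Sum}, which is a special case. It would also give a $(2-\delta)^\nu$-time satisfiability algorithm for all polynomial-size branching programs on $\nu$ variables, including CNFs of unbounded width (Proposition~\ref{prop:bp}). We do not assume ETH or SETH, whose refutation was announced in 2026 \cite{Ope26} (see also \cite{CMZ26}). Those hypotheses concern fixed clause width, and we are not aware of an algorithm achieving either of the two improvements just named.

\begin{theorem}\label{thm:hard}
Assume the Exact Path Hypothesis, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] No streaming sampler runs in time $O(sn^{1-\epsilon})+\poly(n)$.
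\item[(b)] For each $\sigma\ge2$, no algebraic sampler has cost $O(n^{1+\sigma-\epsilon})$ on circuits with at most $n$ wires and $n^\sigma$ gates. This holds even for circuits that have only one possible outcome.
\item[(c)] No algebraic sampler has cost $O(N^{3/2-\epsilon})$ on $N$-vertex graphs of maximum degree three.
\end{itemize}
\end{theorem}

\noindent
Parts (a) and (b) match the $O(n)$ cost per gate of the Gottesman--Knill method \cite{AG04}. In all three settings the quantum circuit itself has linear size.

Our starting point is the work of Guan and Regan \cite{GR19}. They compute amplitudes in time $O(s+n+h^\omega)$ for circuits with $h$ Hadamard gates, reduce matrix rank over $\F_2$ to computing one probability, and read this as an obstacle to making strong simulation as fast as weak simulation. They leave open a reduction from matrix multiplication. Theorem~\ref{thm:main}(b) gives such a reduction for algebraic algorithms, with \emph{weak} simulation of all the qubits as its target. Under our hypothesis, Proposition~\ref{prop:variants} also shows that a streaming algorithm cannot replace their $h^\omega$ by $\poly(n)$.

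Gosset, Grier, Kerzner, and Schaeffer \cite{GGKS20} sample graph states in time $O(N^\omega)$, and planar ones in time $\tilde O(N^{\omega/2})$; see \cite{dBH22,PS25} for later algorithms. They single out graph-state sampling as a candidate for a polynomial quantum speedup, remark that no technique is available for bounding the classical running time from below, and ask for stronger evidence on graphs of bounded degree. Theorems~\ref{thm:main}(b) and~\ref{thm:hard}(c) supply this within the algebraic model. Earlier lower bounds concern other resources. Bravyi, Gosset, and K\"onig \cite{BGK18} bound the depth needed to find a possible outcome, a task they call the hidden linear function problem. Karanjai, Wallman, and Bartlett \cite{KWB18} bound the memory. Grier and Schaeffer \cite{GS20} prove $\oplus\mathsf{L}$-hardness of two-round simulation, and we take from them the idea of rewinding a classical simulator. Our bounds concern the first sample, since Pauli frames give further ones in linear time \cite{Gid21}. They also depend on characteristic two: in odd prime dimension one can follow a single point of phase space at constant cost per gate \cite{VFGE12}.

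The algebraic proof uses the derivative theorem of Baur and Strassen \cite{BS83} and Strassen's removal of divisions \cite{Str73}. Differentiating a program along a promise variety is in the spirit of Lickteig \cite{Lic90}, and Newton iteration on programs follows Kaltofen \cite{Kal89}. Section~\ref{sec:circuits} fixes the models, and Section~\ref{sec:forms} gives four lemmas on forms and matrices. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:path} proves Theorem~\ref{thm:hard}. Section~\ref{sec:concl} discusses what remains open.

\section{Stabilizer Circuits and Their Samplers}\label{sec:circuits}

A stabilizer circuit applies $\mathsf{H}$, $\mathsf{S}$, $\mathsf{CZ}$, and $\mathsf{CNOT}$ gates to $\ket{0^n}$ and then measures every qubit. An outcome is \emph{possible} if its amplitude is nonzero. The \emph{tableau} lists the signed images of the single-qubit Pauli operators $\mathsf{X}_i,\mathsf{Z}_i$ under conjugation by the circuit.

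Let $F$ be the field of order $2^\ell$, with trace $\Tr\colon F\to\F_2$, and let $\chi(a)=(-1)^{\Tr a}$. Note that $\chi(a^2)=\chi(a)$. A \emph{wire} over $F$ is a group of $\ell$ qubits holding a field element. We use the Fourier gate and two gates with a \emph{weight} $\theta\in F$:
\[
\ket{x}\mapsto |F|^{-1/2}\sum_z\chi(xz)\ket{z},\qquad
\mathsf{CNOT}_\theta\ket{x,y}=\ket{x,y+\theta x},\qquad
\mathsf{CZ}_\theta\ket{x,y}=\chi(\theta xy)\ket{x,y}.
\]
Each is a product of $O(\ell^2)$ qubit gates. Over $\F_2$ with $\theta=1$ they are $\mathsf{H}$, $\mathsf{CNOT}$, and $\mathsf{CZ}$.

The \emph{graph-state circuit} of an $N$-vertex graph with edge weights $\theta_{ij}$ puts a $\mathsf{CZ}_{\theta_{ij}}$ on each edge, between two layers of Fourier gates. Its amplitude at $z$ is proportional to $\sum_x\chi(q(x)+z\cdot x)$, where $q(x)=\sum\theta_{ij}x_ix_j$. Write $\rad(q)$ for the set of $x$ such that $q(x+y)=q(x)+q(y)$ for all $y$. The following is standard over $\F_2$ \cite{BGK18,GR19}.

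\begin{lemma}\label{lem:support}
For a quadratic form $q$ on $F^N$, the sum $\sum_x\chi(q(x)+z\cdot x)$ is nonzero if and only if $q(x)=(z\cdot x)^2$ for all $x\in\rad(q)$.
\end{lemma}

\begin{proof}
The square of the sum is $|F|^N\sum_{x\in\rad(q)}\chi(q(x)+z\cdot x)$. The summand is a character of $\rad(q)$, so the total is nonzero exactly when this character is trivial. Its value at $ax$ is $\chi(a^2(q(x)+(z\cdot x)^2))$, and $a^2$ ranges over all of $F$.
\end{proof}

A \emph{linear circuit} of width $w$ and size $s$ is a sequence of $s$ weighted $\mathsf{CNOT}$ gates on $w$ wires. Its \emph{matrix} is the $w\times w$ product of the gates. It \emph{computes} any submatrix of this, by choosing input wires and output wires and starting the non-input wires at zero. Reversing the gates and exchanging controls with targets transposes the matrix.

\begin{definition}\label{def:stream}
A \emph{streaming sampler} is a randomized word-RAM algorithm that receives $n$, then the gates of an $n$-qubit stabilizer circuit one at a time, and then a request to measure. It spends at most $\poly(n)$ time on each gate and on the request. For every circuit, it returns a possible outcome with probability at least $1-n^{-3}$.
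\end{definition}

\noindent
Nothing is assumed about how it represents the state. The simulators of \cite{AG04,AB06,dBH22} are streaming samplers. When intermediate measurements are supported, a small constant error suffices for our results (Proposition~\ref{prop:variants}).

\begin{definition}\label{def:alg}
An \emph{algebraic algorithm} is a randomized algorithm whose input consists of a discrete layout and a list of elements of a finite field $F$ of characteristic two. It is not told $F$. It handles field elements only by using $0$ and $1$, adding, multiplying, dividing, drawing a uniform element, and testing for zero. Its number of steps is polynomial in the size of the layout, independently of $F$. Its \emph{cost} is the worst-case number of multiplications and divisions.

An \emph{algebraic sampler} for a class of circuits receives the layout and weights of a circuit in the class. For every $F$, with probability at least $2/3$, it returns $(z_1^2,\dots,z_n^2)$ for some possible outcome $z$.
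\end{definition}

\noindent
Over $\F_2$ the output is the outcome itself. In general we ask for the squares because Lemma~\ref{lem:support} is a linear condition on them. Thus fast Gaussian elimination is an algebraic sampler of cost $N^{\omega+o(1)}$ for graph-state circuits. The tableau method is algebraic too. One keeps each generator as a family $a\mapsto\chi(a^2c)\mathsf{X}^{ax}\mathsf{Z}^{az}$, and a gate changes $(c,x,z)$ by $O(1)$ ring operations. This gives cost $O(ns)+n^{\omega+o(1)}$. The model does not include square roots, or methods that rely on the identity $x^2=x$ of $\F_2$.

\section{Properties of Forms and Matrices in Characteristic Two}\label{sec:forms}

Write $A^{(2)}$ for the entrywise square of a matrix or vector. This operation respects sums, products, and rank. We use the Schwartz--Zippel lemma freely: a nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/|F|$.

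The first lemma explains why (\ref{eq:test}) keeps giving information. Let $\cE\subseteq F^{w\times w}$ be a subspace over $\F_2$, with basis $E_1,\dots,E_d$. For vectors $u,v$ of indeterminates, let $D(u,v)$ be the $2w\times d$ matrix whose $j$th column is $(E_j^\top u,E_jv)$. Call $\cE$ \emph{thin} if $D$ has rank $d$ over $F(u,v)$. The zero space is thin, and so is every subspace of a thin space.

\begin{lemma}\label{lem:thin}
With probability at least $1-(4w+2)/|F|$ over uniform $u,v\in F^w$:
\begin{itemize}
\item[(a)] if $\cE$ is thin, then $E\mapsto(E^\top u,Ev)$ is injective on $\cE$;
\item[(b)] if $\cE$ is not thin, then for \emph{every} $x_0,y_0\in F^w$ the additive map $E\mapsto u^\top Ev+(u^\top Ey_0+x_0^\top Ev)^2$ is not identically zero on $\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), $D$ has a nonzero $d\times d$ minor, of degree $d\le 2w$.

For (b), let $g$ be the row vector $(u^\top E_jv)_j$. We claim that over $F(u,v)$ it lies outside the row space of $D^{(2)}$. Suppose otherwise, and let $c\in\ker D$. Then $D^{(2)}c^{(2)}=0$, and so
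\[
\sum_j c_j^2\,u^\top E_jv=0 .
\]
Differentiate with respect to each coordinate of $u$ and of $v$. Squares have derivative zero, so we obtain $Dc^{(2)}=0$. Hence the nonzero space $\ker D$ is closed under entrywise squaring. Take a nonzero $c\in\ker D$ of minimal support, scaled to have an entry $1$. Then $c^{(2)}-c\in\ker D$ has smaller support, so it is zero, and $c\in\F_2^d$. Now $\sum_jc_jE_jv=0$ for indeterminate $v$, which contradicts the independence of the $E_j$. This proves the claim.

Let $\rho\le2w$ be the rank of $D$. By the claim, $D^{(2)}$ with the row $g$ appended has a nonzero minor of order $\rho+1$, whose degree is at most $4w+2$. At any point where this minor is nonzero, $g$ is outside the row space of $D^{(2)}$. But if the map in (b) vanished on $\cE$, then $g$ would be the combination of the rows of $D^{(2)}$ with coefficients $(y_0^{(2)},x_0^{(2)})$.
\end{proof}

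A symmetric matrix with a prescribed diagonal can have rank one. The next lemma says that a choice depending \emph{linearly} on the diagonal must generically have full rank.

\begin{lemma}\label{lem:full}
Let $G_1,\dots,G_a$ be symmetric $a\times a$ matrices over a field of characteristic two, where the diagonal of $G_i$ is the $i$th unit vector. Then $\det(\sum_i\lambda_iG_i)$ is a nonzero polynomial in $\lambda$.
\end{lemma}

\begin{proof}
Put $G=\sum_i\lambda_iG_i$, and suppose $Gx=0$ for a vector $x$ of rational functions of $\lambda$. Differentiating gives $G_ix+G\,\partial x/\partial\lambda_i=0$. Multiply on the left by $x^\top$. Since $x^\top G=0$, we get $0=x^\top G_ix=x_i^2$. So $x=0$.
\end{proof}

The third lemma holds over any field. It is a linear analogue of the square-root savings for two-sided matrix--vector queries in \cite{A+25}. Its proof is in the appendix.

\begin{lemma}\label{lem:compress}
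Let $\cE$ be a $d$-dimensional space of $n\times n$ matrices, $d\ge1$, and let $a=\lceil\sqrt d/4\rceil$. For an $n\times a$ matrix $R$ of indeterminates, at least one of the linear maps $E\mapsto ER$ and $E\mapsto E^\top R$ on $\cE$ has rank at least $a\sqrt d/4$.
\end{lemma}

Finally we connect samples with diagonals. A \emph{network} is an edge-weighted acyclic graph with input nodes, which have no incoming edges, and with output nodes, which are distinct non-input nodes. Each non-input node holds the weighted sum of its in-neighbors. A linear circuit whose input and output wires are disjoint gives a network, with one initial node per wire and two new nodes per gate, in which all in-degrees and out-degrees are at most two.

\begin{lemma}\label{lem:diag}
Let $S$ be a symmetric $a\times a$ matrix over $F$.
\begin{itemize}
\item[(a)] Suppose $S$ is computed by a linear circuit of width $w$ and size $s$ whose input wires are neither targets nor outputs. Then a stabilizer circuit with $w$ wires and $O(s+a)$ gates has a unique possible outcome, which shows $\sqrt{S_{ii}}$ on the $i$th input wire.
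\item[(b)] Suppose $S$ is computed by a network with $\nu$ nodes and $e$ edges. Then there is a graph on at most $2\nu$ vertices such that $O(e+\nu)$ ring operations recover the diagonal of $S$ from $z^{(2)}$, for any possible outcome $z$ of its graph-state circuit.
\item[(c)] If the network comes from a linear circuit, this graph has maximum degree three. If also every gate acts on adjacent wires, and the inputs and outputs occur in the same order, the graph is planar.
\end{itemize}
The new layouts depend only on the given ones, and every new weight is $1$ or a given weight.
\end{lemma}

\begin{proof}
(a) Apply Fourier gates to the input wires and run the linear circuit. Apply $\mathsf{CZ}_1$ between the $i$th input and the $i$th output for each $i$. Run the linear circuit backward and apply the Fourier gates again. This realizes the form $x^\top Sx=\sum_iS_{ii}x_i^2$, whose radical is all of $F^a$. Now use Lemma~\ref{lem:support}.

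(b) The values $y$ of the non-input nodes obey $y=Ay+Bx$ with $A$ strictly triangular, and the output is $Cy$. Thus $S=C(I+A)^{-1}B$. Introduce one more variable $\pi_g$ for each non-input node $g$, and take the graph of
\[
q(x,y,\pi)=x^\top Cy+\pi^\top\bigl((I+A)y+Bx\bigr).
\]
The radical is defined by
\[
y=(I+A)^{-1}Bx,\qquad \pi=(I+A^\top)^{-1}C^\top x,\qquad Cy+B^\top\pi=0.
\]
Given the first two equations, the third reads $(S+S^\top)x=0$, which always holds. On the radical, $q=x^\top Sx$. Write $z^{(2)}=(b_x,b_y,b_\pi)$ and apply Lemma~\ref{lem:support} with $x$ running over the unit vectors. The diagonal of $S$ equals
\[
b_x+B^{(2)\top}(I+A^{(2)\top})^{-1}b_y+C^{(2)}(I+A^{(2)})^{-1}b_\pi ,
\]
which takes two triangular substitutions to evaluate.

(c) The graph arises by splitting each non-input node $g$ into an edge $\pi_gy_g$, with incoming edges attached to $\pi_g$ and outgoing ones to $y_g$, and then joining the $i$th output to the $i$th input. Outputs have out-degree zero, so all degrees are at most three. With adjacent gates the network is drawn from left to right without crossings, and splitting preserves this. Each return edge can follow its wire to the right end and pass around the top of the drawing. These arcs are nested.
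\end{proof}

For example, the network with a single edge of weight $1$ gives $q=xy+\pi y+\pi x$. This is the triangle, the smallest ``net-zero'' graph of \cite{GR19}. Its possible outcomes over $\F_2$ all have odd parity, and that parity is the diagonal of $S=(1)$.

\section{Main Results}\label{sec:main}

We begin with the first procedure of the introduction.

\begin{theorem}\label{thm:stream}
Suppose a streaming sampler runs in time $O(sn^\beta)+\poly(n)$, $\beta\ge0$. Then the matrix $M$ of a linear circuit of width $w$ and size $s$, over a field of order $2^\ell\le\poly(w)$, can be computed with bounded error in time $\tilde O(sw^\beta)+\poly(w)$.
\end{theorem}

\begin{proof}
By passing to an extension, assume $|F|\ge w^5$ and $\ell=O(\log w)$. Use two registers $x,y$ of $w$ wires each, so that $n=2w\ell$. Apply Fourier gates everywhere, run the linear circuit on $y$, apply $\mathsf{CZ}_1$ between corresponding wires, and run the linear circuit backward. This prepares $\sum_{x,y}\chi(x^\top My)\ket{x,y}$ with $\tilde O(s+w)$ qubit gates. Feed these gates to the sampler.

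A \emph{trial} continues from this point as follows. Draw uniform $u,v\in F^w$. If $(u,v)\ne0$, fix a complement of the line it spans in $F^{2w}$, and write $(x,y)=a(u,v)+(x_0,y_0)$ with $(x_0,y_0)$ in the complement. Change to these coordinates by $\poly(w)$ $\mathsf{CNOT}$ gates, apply the Fourier gate to $a$, and request the measurement. The amplitude of $(z,x_0,y_0)$ is proportional to
\[
\sum_{a\in F}\chi\bigl(a^2\,u^\top Mv+a\,(u^\top My_0+x_0^\top Mv+z)\bigr).
\]
By Lemma~\ref{lem:support} with $N=1$, a possible outcome satisfies (\ref{eq:test}). The trial takes $\poly(w)$ time. We log the sampler's writes and undo them afterward.

Perform $\ell w^2$ trials. Each one, together with the common prefix, is a run of the sampler on a circuit chosen independently of its coins. Since $\ell w^2\le n^2$, all the equations are true of $M$ with probability at least $1-1/n$.

Let $\cE$ be the $\F_2$-space of solutions to the homogeneous equations gathered so far. Initially it has dimension $\ell w^2$. While $\cE$ is not thin, Lemma~\ref{lem:thin}(b) shows that the next trial lowers its dimension, whatever the sampler answers, except with probability $O(w/|F|)$. So $\cE$ is thin at the end, except with probability $O(\ell w^3/|F|)=o(1)$.

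Now draw fresh $u,v$ and compute $Mv$ and $M^\top u$ by running the linear circuit and its transpose, in time $\tilde O(s+w)$. By Lemma~\ref{lem:thin}(a), with probability $1-o(1)$ these values and the trial equations have $M$ as their only common solution. Gaussian elimination over $\F_2$ finds it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apart from signs, the tableau of a circuit $C$ is the matrix of a linear circuit over $\F_2$ of width $2n$ and size $O(s)$. Compute it by Theorem~\ref{thm:stream}. In $\poly(n)$ time, synthesize a circuit $C'$ with the same unsigned tableau \cite{AG04}. Then $C'^{-1}C$ is a Pauli operator up to phase. Applying it to halves of $n$ Bell pairs and measuring in the Bell basis has one possible outcome, which identifies that operator. So one more run of the sampler gives the signs.
\end{proof}

We turn to the second procedure. Let $M(\theta)$ be an $n\times n$ matrix of polynomials of degree at most $k$ in $\F_2[\theta_1,\dots,\theta_p]$. A \emph{diagonal finder} for $M$ is an algebraic algorithm for the following task. It receives $\theta$ and matrices $X,Y,R$ of shapes $a\times a$, $a\times n$, and $n\times a$, where $a\le n$. It is told that a specified one of
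\[
X+YM(\theta)R,\qquad X+YM(\theta)^\top R
\]
is symmetric, and it must return that matrix's diagonal with probability at least $2/3$. Lemma~\ref{lem:diag} turns samplers into diagonal finders.

A \emph{staged program} is a list of products grouped into stages. Each product multiplies two affine combinations of the variables and of products from earlier stages. The outputs are affine combinations of the variables and all the products.

We use the following form of the Baur--Strassen theorem \cite{BS83}. If a straight-line program computes a rational function with $L$ multiplications and divisions, linear operations being free, then $3L$ suffice for the function and all its first partial derivatives, with no new divisors.

\begin{theorem}\label{thm:alg}
Suppose $M$ has a diagonal finder of cost $L$ taking at most $\tau$ steps, and $M$ can be evaluated with at most $\tau$ ring operations. Suppose we are given a division-free program for the $n\times n$ matrix product with $\mu$ multiplications. Then there is $\Delta_0=\poly(\tau,n,k)$ such that, over every field $\K$ of order $2^\Delta$ with $\Delta\ge\Delta_0$, $M$ has a staged program with at most $k$ stages and
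\[
O\bigl(k^3(L+\mu)\log n\bigr)
\]
products. It can be constructed with high probability in time polynomial in $\tau,n,k,p,\Delta$ and the size of the given program.
\end{theorem}

\begin{proof}
Draw $\theta_0\in\K^p$ uniformly, once and for all.

\smallskip\noindent\emph{Step 1: recording a run.}
Fix $a$. Draw uniform $R$ and $Y_0$ and a uniform symmetric $a\times a$ matrix $S_0$ over $\K$. Write $M_R(\theta)$ for $M(\theta)R$; the case of $M(\theta)^\top R$ is the same. Run the finder on $\theta_0$, $Y_0$, $R$, and $X_0=S_0+Y_0M_R(\theta_0)$. Repeat with fresh randomness, up to $n$ times, until it returns the diagonal of $S_0$. The field operations of that run form a straight-line program for rational functions $P_1,\dots,P_a$ of $(X,Y,\theta)$, in which $R$ and the random field elements are constants. Its divisors are nonzero at $(X_0,Y_0,\theta_0)$. We claim that, except with probability $2^{-\Omega(n)}$,
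\begin{equation}\label{eq:generic}
P_i\bigl(S+YM_R(\theta),\,Y,\,\theta\bigr)=S_{ii}
\end{equation}
identically in $Y$, $\theta$, and symmetric $S$.

To see this, fix the coin flips and imagine the run in which the entries of $S,Y,R,\theta$ and the random field elements are indeterminates. Every value in it has numerator and denominator of degree at most $2^\tau(k+2)$. Consider those tested values, divisors, and output errors that are nonzero as rational functions. There are at most $\tau+n$ of them. For a suitable $\Delta_0$, they all stay nonzero at a uniform point except with probability $2^{-n}$. In that event the actual run follows the imagined one, and it is correct only if the imagined one is. This proves the claim. A union bound covers all choices of $a$, both cases, and all repetitions below.

\smallskip\noindent\emph{Step 2: equations for $M_R$.}
Write $\langle A,B\rangle=\sum_{j,l}A_{jl}B_{jl}$, and let
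\[
G_i(Y)=(\nabla_XP_i)\bigl(S_0+YM_R(\theta_0),\,Y,\,\theta_0\bigr).
\]
Differentiating (\ref{eq:generic}) in $S$ gives $\langle G_i(Y),S'\rangle=S'_{ii}$ for every symmetric $S'$. In characteristic two this says that $G_i(Y)$ is symmetric and that its diagonal is the $i$th unit vector. Draw $\lambda\in\K^a$ uniformly and put $G(Y)=\sum_i\lambda_iG_i(Y)$. This matrix is symmetric with diagonal $\lambda$ for all $Y$. By Lemma~\ref{lem:full}, $G(Y_0)$ is nonsingular except with probability $a/|\K|$.

For an $n\times a$ matrix $Z$ of variables, define
\[
Q(Z,Y,\theta)=\sum_i\lambda_iP_i(S_0+YZ,\,Y,\,\theta),\qquad
\Psi(Z,\theta)=(\nabla_YQ)(Z,Y_0,\theta).
\]
By Baur--Strassen, $\Psi$ has a program with at most $3(L+\mu)$ multiplications and divisions, whose divisors are nonzero at $(M_R(\theta_0),\theta_0)$. By (\ref{eq:generic}), $Q(M_R(\theta),Y,\theta)$ is constant. Therefore
\begin{equation}\label{eq:vanish}
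\Psi(M_R(\theta),\theta)=0 .
\end{equation}

Let $J$ be the derivative of $\Psi$ in $Z$ at $(M_R(\theta_0),\theta_0)$. At the point $(M_R(\theta_0),Y,\theta_0)$, the derivative of $Q$ in $Z$ along a direction $E$ is $\langle G(Y),YE\rangle$. Differentiating this at $Y_0$ along $Y'$ gives
\[
\langle J(E),Y'\rangle=\langle G',Y_0E\rangle+\langle G(Y_0),Y'E\rangle ,
\]
where $G'$, the derivative of $G$ along $Y'$, is symmetric with zero diagonal. If $Y_0E$ is symmetric, the first term vanishes and $J(E)=G(Y_0)E^\top$. So $J$ is injective on the space of $E$ for which $Y_0E$ is symmetric. That space has codimension at most $\binom a2$. Hence
\begin{equation}\label{eq:kernel}
\dim\ker J\le a(a-1)/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: enough equations for $M$.}
Now let $Z$ be $n\times n$. We collect equations $\Psi(ZR,\theta)=0$ or $\Psi(Z^\top R,\theta)=0$ in rounds. Let $\cE$ be the common kernel of their derivatives in $Z$ at $(M(\theta_0),\theta_0)$, and let $d=\dim\cE$. Initially $d=n^2$.

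While $d>0$, put $a=\lceil\sqrt d/4\rceil$ and draw a fresh $R$. By Lemma~\ref{lem:compress}, except with probability $d/|\K|$, one of the spaces $\cE R$ and $\cE^\top R$ has dimension at least $a\sqrt d/4$. Carry out Steps 1 and 2 for that case. Since $a-1<\sqrt d/4$, (\ref{eq:kernel}) shows that $d$ drops by at least
\[
\frac{a\sqrt d}{4}-\frac{a(a-1)}2\ \ge\ \frac{a\sqrt d}{8}\ \ge\ \frac d{32}.
\]
After $O(\log n)$ rounds, $d=0$. Stack all the equations into one system $\Phi(Z,\theta)$. It takes $O((L+\mu)\log n)$ multiplications and divisions. By (\ref{eq:vanish}) we have $\Phi(M(\theta),\theta)=0$, and the derivative $J_*$ of $\Phi$ in $Z$ at $(M(\theta_0),\theta_0)$ has a left inverse $J_*^+$.

\smallskip\noindent\emph{Step 4: Newton iteration.}
Work with power series in $\xi=\theta-\theta_0$, and let $\mathfrak m$ be the ideal of series without constant term. If $Z\equiv M\pmod{\mathfrak m^j}$ with $j\ge1$, then $\Phi(Z,\theta)\equiv J_*(Z-M)\pmod{\mathfrak m^{j+1}}$. So the update
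\[
Z\leftarrow Z-J_*^+\Phi(Z,\theta)
\]
gains one order. Starting from the constant $M(\theta_0)$, after $k$ updates the terms of $Z$ of degree at most $k$ add up to $M$ exactly.

Following \cite{Str73}, represent each series by its homogeneous parts of degree at most $k$. Every divisor has a nonzero constant term. So a product or quotient needs $O(k^2)$ products of parts of positive degree, together with linear operations. Grouping these products by degree gives the stages. All constants are found by running the finder, evaluating $M$ and the programs at the chosen points, and linear algebra over $\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\rho>0$ and put $h=\lceil n^{1+\rho}\rceil$. Let $M=AB$, where $\theta$ consists of the entries of an $n\times h$ matrix $A$ and an $h\times n$ matrix $B$. Thus $k=2$.

Both $X+YMR$ and $X+YM^\top R$ have networks with $O(h)$ nodes and $O(nh)$ edges. By Lemma~\ref{lem:diag}(b), a sampler of cost $O(N^\alpha)$ gives a diagonal finder of cost $L=O(h^\alpha)$. Apply Theorem~\ref{thm:alg} with $\mu=O(n^{\omega+\rho/10})$. It computes $AB$ with $O((h^\alpha+n^{\omega+\rho/10})\log n)$ multiplications over a finite field of characteristic two.

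We need three standard facts \cite[Chapters 14--15]{BCS97}. The rank of a bilinear map is at most twice its multiplicative complexity. The rank of the $n\times h\times n$ matrix product is at least $(n^2h)^{\omega/3}$. The value of $\omega$ is unchanged by field extension. Together they give
\[
n^{\omega+\rho\omega/3}=O\bigl((n^{(1+\rho)\alpha}+n^{\omega+\rho/10})\log n\bigr).
\]
The second term on the right is too small, so $(1+\rho)\alpha\ge\omega$. Now let $\rho\to0$.

For the planar case, compute either matrix by a linear circuit of width $O(h)$ made of five blocks, each of which adds a dense matrix times one register to another register. A block needs only $O(h^2)$ gates on adjacent wires. Reverse the order of all wires by adjacent swaps, each made of three $\mathsf{CNOT}$ gates. Apply each required gate when its two wires meet, and then reverse the order again. Lemma~\ref{lem:diag}(c) gives a planar graph of maximum degree three with $O(h^2)$ vertices. So $L=O(h^{2\alpha})$, and the same argument yields $2\alpha\ge\omega$.
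\end{proof}

\section{Sparse Products and the Reduction from Exact Path}\label{sec:path}

Both reductions deliver a whole matrix, and so in particular its trace. The \textsc{Sparse Trace} problem asks for $\tr M$, where
\begin{equation}\label{eq:sparse}
M=\sum_{j=1}^rA_{j1}A_{j2}\cdots A_{jk}.
\end{equation}
Here $k\le n$, and the factors are $n\times n$ matrices over a field of characteristic two and order at most $n$. For each $i$, the matrices $A_{1i},\dots,A_{ri}$ are supported on one given set of at most $kn$ positions.

A linear circuit of width $(k+2)n$ and size $O(rk^2n)$ computes $M$. For each $j$, it applies the factors through $k$ work registers, adds the result to the output register, and clears the work registers. Running it on all $n$ unit vectors solves \textsc{Sparse Trace} with $O(rk^2n^2)$ field operations.

\begin{lemma}\label{lem:trace}
Suppose that for some $\epsilon>0$ and $C$, \textsc{Sparse Trace} has a bounded-error algorithm running in time $(rn^{2-\epsilon}+n^C)\,\poly(k,\log n)$. Then the Exact Path Hypothesis is false.
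\end{lemma}

The idea is that clock and shift matrices of dimension $m$ keep track of two sums modulo $m$ at once. W\l odarczyk \cite{Wlo19} uses a similar halving of dimension, through Clifford algebras, to design algorithms.

\begin{proof}
Assume $\epsilon\le1$ and fix an integer $c\ge C$. Take an instance of \textsc{Exact Path}. We may assume that all weights are at most $T$, that there are between $2$ and $2t$ vertices, and that no edge leaves the sink. Add a loop of weight zero at the sink, so that source-to-sink paths correspond to such walks of length exactly $t$.

Let $B\ge2$ be least with $B^{c+2}>T$, and write each weight as a vector of $c+2$ digits in base $B$. A path has weight $T$ if and only if the sum $b$ of its digit vectors satisfies $\sum_ib_iB^i=T$. The entries of $b$ lie in $[0,tB)$, and this equation fixes each of them modulo $B$ once the earlier ones are chosen. So there are at most $t^{c+1}$ candidates for $b$, and we try each one.

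Choose $F$ with $2tB\le|F|<4tB$. Put $m=|F|-1$, and let $\zeta$ generate $F^*$. On $F^m$, let $U$ be the cyclic shift and let $V$ be diagonal with entries $1,\zeta,\dots,\zeta^{m-1}$. For $d\in\Z^2$ put $W(d)=U^{d_1}V^{d_2}$. Then $W(d)W(d')$ is a power of $\zeta$ times $W(d+d')$. Since $m$ is odd, $\tr W(d)$ is $1$ if $d\equiv0\pmod m$ and $0$ otherwise.

Split the digit vector of an edge $e$ as $(d'_e,d''_e)\in\Z^c\times\Z^2$, and split $b=(b',b'')$ likewise. Give each edge a variable $\rho_e$. For $j\in\Z_m^c$ define
\begin{align*}
A_j&=\sum_e\rho_e\,\zeta^{\,j\cdot d'_e}\,\ket{\mathrm{tail}(e)}\bra{\mathrm{head}(e)}\otimes W(d''_e),\\
A'_j&=\zeta^{-j\cdot b'}\,\ket{\mathrm{sink}}\bra{\mathrm{source}}\otimes W(-b'').
\end{align*}
Expand $\sum_j\tr(A_j^{\,t}A'_j)$ over source-to-sink walks. The sum over $j$ removes a walk unless its first $c$ digit sums agree with $b'$ modulo $m$. The trace removes it unless the last two agree with $b''$. Since $m\ge tB$, these congruences are equalities. Each surviving path contributes its own monomial in the $\rho_e$, times a power of $\zeta$. So the result is a polynomial of degree $t$ that is nonzero exactly when some path has digit sum $b$. A random substitution for the $\rho_e$ detects this with probability at least $3/4$.

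After substitution we have an instance of \textsc{Sparse Trace} with $r=m^c$, $k=t+1$, and $2m\le n\le2tm$. Including repetitions to reduce the error, the total time is
\[
m^{c+2-\epsilon}\,\poly(t,\log T)=T^{1-\epsilon/(c+2)}\,\poly(t,\log T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Assume $\epsilon\le1$. Apply Theorem~\ref{thm:stream} with $\beta=1-\epsilon$ to the linear circuit for (\ref{eq:sparse}), and then apply Lemma~\ref{lem:trace}.
\end{proof}

For the algebraic parts there are two more obstacles. Theorem~\ref{thm:alg} does not count linear operations, and elements of its field $\K$ have polynomially many bits. Both costs become negligible when the same program is evaluated at many points. The proof of this is in the appendix.

\begin{lemma}\label{lem:batch}
For every $\delta>0$ there is $\kappa$ with the following property. Let $F\subseteq\K$ be finite fields of characteristic two, where $e=[\K:F]$ satisfies $k\le e\le|F|$. Suppose a given staged program over $\K$, with at most $k$ stages and with at most $m$ variables and products in all, computes $f\in\F_2[\theta_1,\dots,\theta_p]$ of degree at most $k$. Then $f$ can be evaluated at any $\Lambda\ge em^\kappa$ points of $F^p$ in time $\Lambda\,m^{1+\delta}\,\poly(k,\log|F|)$.
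\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b) and (c)]
Assume $\epsilon\le1/10$, and let $O^*$ hide factors $\poly(k,\log n)$. Given an instance of \textsc{Sparse Trace}, divide its summands into groups of $r_0=\lceil n^{\sigma-1}\rceil$, padding with zeros. Let $M(\theta)$ be a sum of $r_0$ products as in (\ref{eq:sparse}), with a separate variable in each allowed position. It has degree $k$ and $O^*(n^\sigma)$ variables, and each group is one value of $\theta$.

Both $X+YMR$ and $X+YM^\top R$ have linear circuits of the kind required in Lemma~\ref{lem:diag}(a), of width $O(kn)$ and size $O(k^2n^\sigma)$. Here we use $\sigma\ge2$ to absorb the gates for $X$, $Y$, and $R$. For some $n'=O(kn)$, the resulting stabilizer circuits have at most $n'$ wires and $n'^{\,\sigma}$ gates. A sampler violating (b) thus gives a diagonal finder of cost $O^*(n^{1+\sigma-\epsilon})$. Use Strassen's algorithm \cite{Str69}, with $\mu=O(n^{2.81})$, in Theorem~\ref{thm:alg}. This yields a staged program for $\tr M(\theta)$ with
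\[
m=O^*(n^{1+\sigma-\epsilon})
\]
variables and products.

As for the fields, put $e=\max(k,\Delta_0)=\poly(n)$. Extend the field of the instance to a field $F$ with $e\le|F|\le\poly(n)$, and let $\K$ have degree $e$ over $F$. The whole construction then takes $\poly(n)$ time.

Choose $\delta>0$ with $(1+\sigma-\epsilon)(1+\delta)\le1+\sigma-\epsilon/2$. Apply Lemma~\ref{lem:batch} to the $\lceil r/r_0\rceil$ groups, padded if necessary to $em^\kappa=\poly(n)$ groups. The time is $O^*(rn^{2-\epsilon/2})+\poly(n)$. By Lemma~\ref{lem:trace} this contradicts the hypothesis.

For (c), take $\sigma=2$ and use Lemma~\ref{lem:diag}(b,c). The graphs have maximum degree three and $O^*(n^2)$ vertices. A sampler violating (c) gives a diagonal finder of cost $O^*(n^{3-2\epsilon})$, and the rest of the argument is the same.
\end{proof}

\section{Conclusions}\label{sec:concl}

A sample has only $n$ bits, while a tableau has about $4n^2$, so one might hope to produce the first without the second. For streaming samplers we have shown that the two tasks have the same amortized exponent. For algebraic samplers we have shown that one outcome of a graph-state circuit already requires the exponent $\omega$, if $\omega>2$. The conditional results can be put this way:

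\begin{center}
\fbox{\begin{minipage}{5.3in}\centering
Unless the Exact Path Hypothesis fails, the factor $n$ that Gottesman--Knill simulation pays per gate cannot be reduced to $n^{1-\epsilon}$ by a streaming sampler, nor by an algebraic sampler on circuits with $n^\sigma$ gates, $\sigma\ge2$.
\end{minipage}}
\end{center}

We have not proved a lower bound for an arbitrary algorithm that is given the whole circuit over $\F_2$. There is a reason why both proofs look inside the sampler. A reduction that only called it as a subroutine could call a quantum computer instead, and would then be a new fast quantum algorithm for the problem it started from. Rewinding and differentiating are things one can do only to the classical program.

The exclusion of square roots from Definition~\ref{def:alg} is also a real limitation. With them, any single combination $\sum_i\lambda_iS_{ii}$ is obtained by evaluating $x^\top Sx$ once, at $x_i=\sqrt{\lambda_i}$. We know of no way to get the whole diagonal faster by this means, but Step~2 of our proof does not rule it out. We leave the following questions.

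\begin{itemize}
\item Does Theorem~\ref{thm:main}(b) hold when the sampler may take square roots?
\item What is the true exponent on graphs of bounded degree? Our bound stops at $3/2$ because the matrices $X$ and $Y$ occupy about $n^2$ vertices.
\item Does Theorem~\ref{thm:main}(a) hold at constant error when the only measurement comes at the end?
\end{itemize}

\appendix
\section{Appendix: Remaining Proofs and Further Results}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Extending scalars does not change the ranks in question, so assume the field is infinite. For a nonzero matrix space $\cF$, let $\rho$ be the largest of the dimensions of $\cF v$ and $\cF^\top v$ over all vectors $v$. We claim that $\dim\cF\le2\rho^2$.

Choose $v$ maximizing $\dim\cF v$. If $E\in\cF$ has $Ev=0$, then $Ev'\in\cF v$ for all $v'$. Otherwise, for generic $c$, the space $\cF(v+cv')$ would contain $Ev'$ together with a perturbed basis of $\cF v$, and would have larger dimension. So all such $E$ have their columns in $\cF v$, and they are determined by a fixed set of at most $\rho$ rows. Each row ranges over a space of dimension at most $\rho$. Hence $\dim\cF\le\rho+\rho^2\le2\rho^2$.

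Start with $\cF=\cE$. Repeat $a$ times: choose a vector attaining $\rho$, and replace $\cF$ by the kernel of the corresponding map. While $\dim\cF\ge d/2$, each step removes at least $\sqrt d/2$ dimensions. Since $a\le\sqrt d$, the total removed is at least $\min(d/2,\,a\sqrt d/2)=a\sqrt d/2$. Collect the vectors of the two kinds as the columns of $R_1$ and $R_2$, each padded with zeros to $a$ columns. Then $\dim\cE R_1+\dim\cE^\top R_2\ge a\sqrt d/2$. The rank at an indeterminate $R$ is at least the rank at any specialization.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
We pack many points over $F$ into one point over $\K$, as in \cite{CCXY18}. Write $\K=F[x]/(\varphi)$ with $\deg\varphi=e$. Put $g=\lfloor e/k\rfloor$, and fix distinct $x_1,\dots,x_g\in F$. Given $g$ points of $F^p$, interpolate a vector $\theta(x)$ of polynomials of degree less than $g$ taking these values at the $x_i$. Then $f(\theta(x))\in F[x]$ has degree less than $e$, so it is determined by its value in $\K$. Evaluating it at the $x_i$ gives the $g$ answers. With fast polynomial arithmetic, each interpolation, each multipoint evaluation, and each operation in $\K$ takes time $g\,\poly(k,\log|F|)$.

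By Lotti and Romani \cite{LR83}, for every $\delta>0$ there is $\kappa$ such that an $m\times m$ matrix can be multiplied by an $m\times m^\kappa$ matrix with $O(m^{\kappa+1+\delta})$ field operations. Run the program on $m^\kappa$ packed points at a time. The affine combinations in one stage amount to $O(1)$ such matrix products. So we spend $O(km^{1+\delta})$ operations in $\K$ per packed point, which gives the stated bound.
\end{proof}

\begin{proposition}\label{prop:variants}
Theorems~\ref{thm:stream} and~\ref{thm:hard}(a) also hold for streaming algorithms, with the same time restrictions, that do either of the following in place of Definition~\ref{def:stream}.
\begin{itemize}
\item[(a)] They decide whether $\bra{0^n}C\ket{0^n}=0$, with error at most $1/3$.
\item[(b)] They answer intermediate measurements as these arrive, each in $\poly(n)$ time, and for every sequence of operations the whole transcript is possible with probability at least $0.999$.
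\end{itemize}
\end{proposition}

\begin{proof}
(a) View $M$ as a matrix over $\F_2$ and prepare $\sum_y\ket{y}\ket{My}$. In a trial, flip qubit $j$ of the first register and apply $\mathsf{H}$ to every qubit of the second register except the $i$th. The all-zero amplitude is nonzero exactly when $M_{ij}=0$. Do this for all $i,j$, and take majorities over $O(\log w)$ independent copies of the algorithm.

(b) Use the prefix from Theorem~\ref{thm:stream}. For nonzero $u,v$, write $x=au+x_0$ and $y=bv+y_0$ with $x_0,y_0$ in fixed complements, and measure $x_0$ and $y_0$. This leaves the state $\sum_{a,b}\chi(mab+f_1a+f_2b)\ket{a,b}$, where $m=u^\top Mv$ and $f_1,f_2$ are unknown. From this point make three continuations, with $(d_1,d_2)=(1,0),(0,1),(1,1)$. Each applies the Fourier transform along $(d_1,d_2)$ and measures. By Lemma~\ref{lem:support}, a possible outcome $(z,a_0,b_0)$ satisfies
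\[
z=\sqrt{md_1d_2}+m(d_1b_0+d_2a_0)+f_1d_1+f_2d_2 .
\]
Adding the three equations cancels $f_1$ and $f_2$. It gives the value of $\sqrt m+\gamma m$ for a known $\gamma$, and hence a list $\mathcal L(u,v)$ of at most two candidates for $m$. If $u$ or $v$ is zero, let the list be $\{0\}$.

For uniform $u,v$, the list misses $m$ with probability at most $0.003$. By Markov's inequality, with probability at least $0.9$ the memory saved after the prefix makes this at most $0.03$. Fix such a memory.

Draw $u_0$ uniformly and compute $u_0^\top M$ directly. To evaluate $u^\top Mv$ at uniform $u,v$, draw $c\in F$ uniformly and put $u'=u_0+cu$. Return an $m'\in\mathcal L(u,v)$ for which $u_0^\top Mv+cm'\in\mathcal L(u',v)$. The triple $(u,v,u')$ is uniform and independent of $c$. If both lists contain the true values, the true $m$ passes this check. A wrong $m'$ passes only if $u'^\top Mv+c(m'-m)\in\mathcal L(u',v)$, which holds for at most two values of $c$. So the error is at most $0.06+2/|F|$.

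The entry $M_{ij}$ is the sum of the values at $(u,v)$, $(u+e_i,v)$, $(u,v+e_j)$, and $(u+e_i,v+e_j)$, so we obtain it with error at most $1/4$. Take majorities over $O(\log w)$ independent rounds, with one $u_0$ per round serving all entries.
\end{proof}

The last proposition is included only as evidence for the hypothesis. It adapts the use of Behrend's average-free sets by Abboud, Bringmann, Hermelin, and Shabtay \cite{ABHS19}.

\begin{proposition}\label{prop:bp}
If \textsc{Exact Path} is solvable in time $T^{1-\epsilon}\poly(t,\log T)$, then satisfiability of polynomial-size branching programs on $\nu$ variables is decidable in time $2^{(1-\epsilon+o(1))\nu}$.
\end{proposition}

\begin{proof}
Let the program have $m=\poly(\nu)$ nodes. Split the variables into $c=\lceil\sqrt\nu\,\rceil$ blocks of at most $c$ bits, read as integers below $B=2^c$. A \emph{run} cycles through the blocks $m$ times. At step $j$ it guesses a value $a_j$ for the current block, and it advances the program if the current node queries that block. After $cm$ steps the program has halted.

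We must force the $m$ guesses for each block to agree. Put $e_j=1-m$ during the first cycle and $e_j=1$ afterward. For block $i$, let $\sigma_i=\sum e_ja_j$ and $\sigma'_i=\sum e_ja_j^2$, summed over the steps that read it. If its first guess is $a$, then $\sum(a_j-a)^2=\sigma'_i-2a\sigma_i$. So the guesses are consistent if and only if every $\sigma_i$ is zero and $\sum_i\sigma'_i=0$.

Form the acyclic graph whose vertices record the step, the program node, and the running sum of the terms $e_ja_j^2$. Its sink records acceptance with sum zero after the last step. It has $2^{O(\sqrt\nu)}$ edges. Number the blocks from $0$, and put $H=(2mB)^c$. Give the edge that guesses $a_j$ for block $i$ the weight $H+e_ja_j(2mB)^i\ge0$. Since $|\sigma_i|<mB$, a source-to-sink path has weight $T=cmH$ exactly when every $\sigma_i$ is zero. Finally, $T=2^{\nu+O(\sqrt\nu\log\nu)}$.
\end{proof}

\end{document}
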